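\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{nota}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{abstract}
Hossain and Bhattacharya showed that the confusability multigraphs of completely positive maps between finite dimensional C*-algebras are exactly the symmetric decomposable quantum multi-relations. We give a short, self-contained proof. Both kinds of object are corners of one algebra, cut out by a projection. The realizing map is the one that has this projection as its Choi operator, and the same projection serves as its Stinespring operator.
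\end{abstract}

\title[Confusability multigraphs are corners]{A short proof of the characterization of quantum confusability multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{\textbf{Introduction}}

The confusability graph of a noisy channel joins two inputs when they can lead to a common output. It governs zero-error communication (\cite{Sha56}), and for a quantum channel its place is taken by an operator system (\cite{DSW13}). Hossain and Bhattacharya (\cite{HB26}) refined this invariant so that each edge remembers the output responsible for it. Given finite dimensional algebras
\[
M=\bigoplus_a B(H_a)\subseteq B(H),\qquad N=\bigoplus_b B(K_b),\qquad H=\bigoplus_a H_a,
\]
they attach to a completely positive (CP) map $\Phi:M\to N$ a subspace $\tilde S_\Phi$ of $\A=B(H)\otimes N^{\op}$, its quantum confusability multigraph. This subspace is a quantum multi-relation, a labeled version of Weaver's quantum relations (\cite{Wea12}).

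The main theorem of \cite{HB26} (theorem 5.7 there) says that every symmetric decomposable multi-relation in $\A$ equals $\tilde S_\Phi$ for some CP map $\Phi$, which need not preserve the trace. The converse follows from their theorem 3.16. Their argument, the only one we know of, passes through Kraus operators. It shows that $\tilde S_\Phi$ is well defined by comparing Stinespring modules with a minimal one, using results on complemented submodules (proposition 3.12). It builds a particular module from a Kraus family and computes its operators in coordinates (theorem 3.16). It then puts a symmetric decomposable multi-relation in the same coordinates (proposition 5.6), and matches the two expressions using a spanning set in block form.

The purpose of this note is to prove both directions without these constructions. We show that the two classes consist of the same corners
\[
p\A p,\qquad p\in M\otimes N^{\op}\ \text{a projection}.
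\]
For a multi-relation, decomposability and symmetry give a corner, and the bimodule condition places $p$ in $M\otimes N^{\op}$. For a CP map, $p$ is the support of the Choi operator $C_\Phi$. The latter fact takes a few lines and holds for every Stinespring module, so it also shows that $\tilde S_\Phi$ is well defined. To realize a given corner we set $C_\Phi=p$.

The ingredients have precedents. Lemma \ref{choi} is Choi's theorem (\cite{Cho75}), and we include his argument in the present conventions. The support of the Choi matrix is a standard invariant in zero-error theory (\cite{DW16}). The correspondence between quantum relations and projections, and the fact that every quantum relation underlies a CP map, appear in work of Verdon (\cite{Ver24}, proposition 3.5 and the surrounding discussion; see also \cite{Daw26}). Proposition \ref{corner} is a variant of the familiar fact that a positive element and its support generate the same hereditary subalgebra in finite dimensions. For channels between full matrix algebras, a description of $\tilde S_\Phi$ by the range of $C_\Phi$ is already in proposition 3.19 of \cite{HB26}, where it is deduced from the Kraus formula. Our contribution is to obtain this description directly from the definition, for all $M$ and $N$ as above, and to derive the characterization from it. Only definitions are taken from \cite{HB26}.

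Section \ref{prelim} fixes notation. In Section \ref{conf} we identify the confusability multigraph with a corner. In Section \ref{decomp} we do the same for symmetric decomposable multi-relations and conclude with the characterization (theorem \ref{main}).

\section{\textbf{Preliminaries}}\label{prelim}

Throughout, $\{H_a\}$ and $\{K_b\}$ are finite families of nonzero finite dimensional Hilbert spaces, $M$, $N$ and $H$ are as in the introduction, and $K=\bigoplus_bK_b$. Inner products are linear in the second variable, and $\theta_{\xi,\eta}$ is the operator $\zeta\mapsto\langle\eta,\zeta\rangle\xi$. We fix an orthonormal basis $\{e^a_i\}$ of each $H_a$, with matrix units $e^a_{ij}$. The commutant $M'$ is spanned by the projections of $H$ onto the spaces $H_a$.

The opposite algebra $N^{\op}$ is $N$ with the reversed product. It acts on the conjugate space $\overline K$ by $t\,\overline\eta=\overline{t^*\eta}$, and thus
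\[
\A:=B(H)\otimes N^{\op}=\bigoplus_b B(L_b),\qquad L_b:=H\otimes\overline{K_b}.
\]
The units $z_b$ of the summands span $1\otimes Z(N)$, the center of $\A$. An element of $\A$ commutes with $M'\otimes1$ exactly when it is block diagonal with respect to the spaces $H_a$, that is, when it lies in $M\otimes N^{\op}$.

For Hilbert C*-modules $\E$ and $\mathcal F$ over $N^{\op}$ (see \cite{Lan95}), we write $\LL(\E,\mathcal F)$ for the adjointable maps and $\LL(\E)=\LL(\E,\E)$. If $T^*T=0$ then $T=0$, since $\langle Tx,Tx\rangle=\langle x,T^*Tx\rangle$. The free module $\M=H\otimes N^{\op}$ has $\LL(\M)=\A$, acting by left multiplication.

\begin{nota}
For a positive $C\in\A$, let $C^+$ be obtained by inverting the nonzero eigenvalues of $C$. The \textbf{support} of $C$ is its range projection
\[
s(C)=CC^+=C^+C.
\]
Both $C^+$ and $s(C)$ are polynomials in $C$, so they lie in $M\otimes N^{\op}$ whenever $C$ does.
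\end{nota}

\section{\textbf{Confusability Multigraph of a CP Map}}\label{conf}

We recall definitions 3.4, 3.8 and 3.13 of \cite{HB26}, extended to CP maps as in remark 3.14 there.

\begin{defn}
The \textbf{Choi operator} of a linear map $\Phi:M\to N$ is
\[
C_\Phi=\sum_{a,i,j}e^a_{ij}\otimes\Phi(e^a_{ji})\in M\otimes N^{\op}\subseteq\LL(\M).
\]
A \textbf{Stinespring module} for a CP map $\Phi$ is a Hilbert $N^{\op}$-module $\E$ together with $W\in\LL(\M,\E)$ such that $W^*W=C_\Phi$. The \textbf{quantum confusability multigraph} of $\Phi$ is
\[
\tilde S_\Phi=W^*\LL(\E)W\subseteq\A .
\]
\end{defn}

\begin{lem}[Choi]\label{choi}
The assignment $\Phi\mapsto C_\Phi$ is a bijection from the CP maps $M\to N$ onto the positive elements of $M\otimes N^{\op}$.
\end{lem}

\begin{proof}
Since the $e^a_{ij}$ form a basis of $M$, it is a bijection from all linear maps onto $M\otimes N^{\op}$. Write a general element of $M\otimes N^{\op}$ as $Y=\sum_{a,i,k}e^a_{ki}\otimes y^a_{ik}$ with $y^a_{ik}\in N$. Multiplying out, we see that $C_\Phi=Y^*Y$ if and only if
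\begin{equation}\label{gram}
\Phi(e^a_{ij})=\sum_k y^a_{ik}(y^a_{jk})^*\quad\text{for all }a,i,j,
\end{equation}
where the products are taken in $N$. If $\Phi$ is CP, it sends the positive matrix $[e^a_{ij}]_{i,j}$ to a positive matrix over $N$, whose square root $[y^a_{ik}]_{i,k}$ satisfies \eqref{gram}. Conversely, \eqref{gram} gives $\Phi(x)=\sum_{a,k}R_{ak}(x\otimes1_K)R_{ak}^*$, where $R_{ak}:H\otimes K\to K$ sends $\xi\otimes\eta$ to $\sum_i\langle e^a_i,\xi\rangle\, y^a_{ik}\eta$. Hence $\Phi$ is CP.
\end{proof}

In particular every CP map has a Stinespring module, namely $(\M,C_\Phi^{1/2})$.

\begin{prop}\label{corner}
Let $(\E,W)$ be any Stinespring module for a CP map $\Phi:M\to N$, and let $p=s(C_\Phi)$. Then
\[
W^*\LL(\E)W=p\A p .
\]
In particular, $\tilde S_\Phi$ does not depend on the choice of $(\E,W)$.
\end{prop}

\begin{proof}
Put $C=C_\Phi=W^*W$. We have $W=Wp$, because
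\[
(W-Wp)^*(W-Wp)=(1-p)C(1-p)=0.
\]
So $W^*TW=p(W^*TW)p\in p\A p$ for every $T\in\LL(\E)$. Conversely, for $x\in\A$,
\[
pxp=CC^+xC^+C=W^*\,(WC^+xC^+W^*)\,W\in W^*\LL(\E)W.\qedhere
\]
\end{proof}

\section{\textbf{Decomposable Multi-relations}}\label{decomp}

The following notions come from definitions 4.1 and 5.2 of \cite{HB26} and the paragraph preceding theorem 5.7 there. We state them for the label algebra $N^{\op}$ acting on $\overline K$.

\begin{nota}
Let $\vect:B(K_b,H)\to L_b$ be the linear isomorphism $\theta_{\xi,\eta}\mapsto\xi\otimes\overline\eta$. The flip $\sigma_b:B(K_b,H)\otimes B(H,K_b)\to B(L_b)$ is the linear isomorphism
\[
\sigma_b(\theta_{\xi,\eta}\otimes\theta_{\eta',\xi'})=\theta_{\xi,\xi'}\otimes\theta_{\overline\eta,\overline{\eta'}}=\theta_{\xi\otimes\overline\eta,\ \xi'\otimes\overline{\eta'}}\,.
\]
By bilinearity, $\sigma_b(S\otimes T)=\theta_{\vect(S),\vect(T^*)}$ for all $S$ and $T$.
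\end{nota}

\begin{defn}
A \textbf{quantum multi-relation} on $(M,N^{\op})$ is a subspace $V\subseteq\A$ that is a bimodule over $M'\otimes1$ and satisfies $(1\otimes Z(N))V\subseteq V$. It is \textbf{symmetric} if $V^*=V$. It is \textbf{decomposable} if each block $V_b=z_bV$ has the form $\sigma_b(U_1\otimes U_2)$ for subspaces $U_1\subseteq B(K_b,H)$ and $U_2\subseteq B(H,K_b)$ depending on $b$.
\end{defn}

As $U_1$ and $U_2$ vary, $X_1=\vect(U_1)$ and $X_2=\vect(U_2^*)$ run through all pairs of subspaces of $L_b$. If $P_1$ and $P_2$ are the projections onto them, then
\begin{equation}\label{rect}
\sigma_b(U_1\otimes U_2)=\spn\{\theta_{u,v}: u\in X_1,\ v\in X_2\}=P_1B(L_b)P_2 .
\end{equation}
So decomposability says that each block has the form $P_1B(L_b)P_2$.

\begin{thm}\label{main}
Let $M=\bigoplus_aB(H_a)$ and $N=\bigoplus_bB(K_b)$ be finite dimensional, and let $H=\bigoplus_aH_a$. For a subspace $V$ of $\A=B(H)\otimes N^{\op}$, the following are equivalent:
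\begin{enumerate}
\item $V$ is a symmetric decomposable quantum multi-relation on $(M,N^{\op})$.
\item $V=p\A p$ for a projection $p\in M\otimes N^{\op}$.
\item $V=\tilde S_\Phi$ for a CP map $\Phi:M\to N$.
\end{enumerate}
\end{thm}

\begin{proof}
$(1)\Rightarrow(2)$. Since $z_bV\subseteq V$ for all $b$, we have $V=\bigoplus_bV_b$ and $V_b^*=V_b$. If $V_b=0$, put $p_b=0$. Otherwise, by \eqref{rect}, $V_b=P_1B(L_b)P_2$ with nonzero projections $P_1$ and $P_2$. The ranges of the operators in $V_b$ span $P_1L_b$, and those of the operators in $V_b^*$ span $P_2L_b$. Hence $P_1=P_2=:p_b$. With $p=\sum_bp_b$ we obtain $V=p\A p$, and in particular $p\in V$. For $m\in M'\otimes1$, both $mp$ and $pm$ lie in $V=p\A p$, so
\[
mp=pmp=pm .
\]
Therefore $p\in M\otimes N^{\op}$.

$(2)\Rightarrow(1)$. The projection $p$ commutes with $M'\otimes1$ and with $1\otimes Z(N)$, so $p\A p$ is a multi-relation. It is symmetric, and it is decomposable by \eqref{rect} with $P_1=P_2=z_bp$.

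$(2)\Rightarrow(3)$. By lemma \ref{choi} there is a CP map $\Phi$ with $C_\Phi=p$. As $p^*p=C_\Phi$, the pair $(\M,p)$ is a Stinespring module for $\Phi$. Thus $\tilde S_\Phi=p\LL(\M)p=p\A p=V$.

$(3)\Rightarrow(2)$. This is proposition \ref{corner}, with $p=s(C_\Phi)\in M\otimes N^{\op}$.
\end{proof}

\begin{rem}
The projection $p$ is determined by $V$, being the unit of the algebra $p\A p$. Hence the CP maps with multigraph $V$ are exactly those with $s(C_\Phi)=p$. Such a map preserves the trace if and only if $(\mathrm{id}\otimes\tr)(C_\Phi)=1$. This cannot always be arranged (take $p=0$), so the theorem, like that of \cite{HB26}, is a statement about CP maps and not about channels.
\end{rem}

\begin{rem}
Two further results of \cite{HB26} follow at once. The transitivity $V^2\subseteq V$ in their proposition 5.6 holds for every corner. For their theorem 3.16, suppose that $\Phi(x)=\sum_{b,k}E_{bk}xE_{bk}^*$, where each $E_{bk}:H\to K_b$ vanishes on all but one $H_a$. Put $v_{bk}=\vect(E_{bk}^*)=\sum_{a,i}e^a_i\otimes\overline{E_{bk}e^a_i}$. Then $C_\Phi=\sum_{b,k}\theta_{v_{bk},v_{bk}}$, so $s(C_\Phi)$ projects onto the span of the vectors $v_{bk}$. Proposition \ref{corner} now gives the Kraus formula
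\[
\tilde S_\Phi=\spn\{\theta_{v_{bk},v_{bl}}: b,k,l\}.
\]
\end{rem}

\begin{thebibliography}{DSW13}

\bibitem[Cho75]{Cho75}
M.-D. Choi, \emph{Completely positive linear maps on complex matrices}, Linear Algebra Appl. \textbf{10} (1975), 285--290.

\bibitem[Daw26]{Daw26}
M. Daws, \emph{Quantum relations in the general setting: composition and adjacency operators}, arXiv:2602.18361 (2026).

\bibitem[DSW13]{DSW13}
R. Duan, S. Severini and A. Winter, \emph{Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lov\'asz number}, IEEE Trans. Inform. Theory \textbf{59} (2013), 1164--1174.

\bibitem[DW16]{DW16}
R. Duan and A. Winter, \emph{No-signalling-assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lov\'asz number}, IEEE Trans. Inform. Theory \textbf{62} (2016), 891--914.

\bibitem[HB26]{HB26}
Sk A. Hossain and A. Bhattacharya, \emph{A multigraph approach to confusability in quantum channels}, arXiv:2604.06072 (2026).

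\bibitem[Lan95]{Lan95}
E. C. Lance, \emph{Hilbert C*-modules: a toolkit for operator algebraists}, London Math. Soc. Lecture Note Ser. 210, Cambridge University Press, 1995.

\bibitem[Sha56]{Sha56}
C. E. Shannon, \emph{The zero error capacity of a noisy channel}, IRE Trans. Inform. Theory \textbf{2} (1956), no.~3, 8--19.

\bibitem[Ver24]{Ver24}
D. Verdon, \emph{Covariant quantum combinatorics with applications to zero-error communication}, Comm. Math. Phys. \textbf{405} (2024); corrected version at arXiv:2302.07776.

\bibitem[Wea12]{Wea12}
N. Weaver, \emph{Quantum relations}, Mem. Amer. Math. Soc. \textbf{215} (2012), no.~1010, 81--140.

\end{thebibliography}

\end{document}
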